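# The finite sample cost of small eigenvalues in sparse Gaussian copula models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a $q$-dimensional Gaussian copula in Kullback–Leibler loss from $n$ i.i.d. observations, where $q$ may be much larger than $n$. Its correlation matrix has at most $s$ nonzero off-diagonal entries per row and eigenvalues at least $a$, with $s$ and $a$ given. When margins and support are unknown, we build a rank-based estimator, computed by convex programming, whose risk is at most $Csq\ln^2(nq)/(na)$. For $s\ge2$, $a\le1/2$ and $n\ge1/a$, every estimator has worst-case risk at least $cq/(na)$. For bounded $s$, the sample size needed for a small risk per coordinate is thus $1/a$ up to logarithms, whereas least squares needs $1/a^2$. When the margins are known, and the support is known or its entries are large enough to be found by thresholding, a second estimator needs only a polylogarithmic sample size. This follows from a risk bound for arbitrary linear covariance models.

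**Keywords** Condition number · Gaussian copula · Minimax risk · Pseudo-observations · Sparse covariance

## 1 Introduction

Large correlation matrices are often close to singular. In a financial portfolio, the small eigenvalues are the variances of the well-hedged positions. A fitted matrix can be accurate entry by entry and still misstate these variances by orders of magnitude. The Kullback–Leibler loss, which is the population version of the canonical maximum likelihood criterion, does detect such errors.

Poignard and Fermanian (2022) studied sparse Gaussian copulas under several Bregman criteria, with true observations or pseudo-observations. Their likelihood bound contains a factor $q^3$. It holds on a set where $2\Sigma_n-\Sigma$ is positive definite, $\Sigma_n$ being the sample covariance matrix, and this set is empty when $q>n$. They therefore recommend penalized least squares. Two questions remain. How much of the accuracy of the likelihood can be recovered in high dimension? How much is lost by working with pseudo-observations?

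Most of the literature on sparse covariance matrices treats the smallest eigenvalue as a constant whenever it matters. This applies to thresholding (Bickel and Levina 2008), to the minimax theory for Bregman losses (Cai and Zhou 2012), and to local minimizers of penalized criteria (Lam and Fan 2009; see also Das et al. 2026). Rank-based estimators are studied by Liu et al. (2012), Xue and Zou (2012), Wegkamp and Zhao (2016) and Fermanian and Poignard (2024). If the eigenvalues are only known to exceed $a$, the usual Frobenius bounds give a Kullback–Leibler risk of order $sq\ln q/(na^2)$. Likelihood theory for linear covariance models (Anderson 1973; Zwiernik et al. 2017; Améndola and Zwiernik 2021) can avoid the condition number, but it works with an invertible sample covariance matrix. Guarantees without condition numbers are also known for sparse *precision* matrices (Kelner et al. 2020; Misra et al. 2020). They rely on the sparsity of the regression of each variable on the others, which a sparse covariance matrix does not provide.

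We determine the dependence on $a$ up to logarithmic factors. For bounded $s\ge2$, the table gives the sample size needed to make the risk a small fixed multiple of $q$. Logarithms of $n$, $q$ and $1/a$ are omitted in its first two rows.

| Setting | Sample size | Result |
|---|---|---|
| Least squares, even with known margins and support | at least $1/a^2$ | Proposition 1 |
| Unknown margins, unknown support | $1/a$, necessary and sufficient | Theorems 1 and 2 |
| Known margins, support known or detectable | $C\ln^3(nq/a)$ suffices | Theorem 3, Corollary 1 |

Least squares is therefore quadratically suboptimal when the margins are unknown. Unknown margins themselves turn a polylogarithmic dependence on $1/a$ into a linear one. Both upper bounds hold in every dimension and come from explicit algorithms. To our knowledge, they are the first guarantees for tractable estimators of general sparse covariance matrices that improve on $a^{-2}$ when $q\gg n$.

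Section 2 treats unknown margins. Section 3 treats known margins and general linear covariance models. The main proofs are in the Appendix.

## 2 Sparse Gaussian copulas based on pseudo-observations

### 2.1 The model and the loss

Throughout, $n\ge2$, $q\ge3$, and $c,C$ are positive absolute constants whose values may change. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|_F^2=\langle A,A\rangle$. We also write $|z|_V^2=z'Vz$.

We observe i.i.d. vectors $X_1,\dots,X_n\in\mathbb R^q$ with continuous margins and a Gaussian copula with correlation matrix $\Sigma_0$. For an integer $s\ge1$ and $a\in(0,1]$, let $\mathcal R(s,a)$ be the set of correlation matrices $\Sigma\succeq aI$ with at most $s$ nonzero off-diagonal entries in each row. The loss is the Burg divergence
$$
D(\Sigma_0,V)=\operatorname{tr}(V^{-1}\Sigma_0)-\ln\det(V^{-1}\Sigma_0)-q=\sum_{j=1}^q\psi(\sigma_j).
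$$
Here $\psi(\sigma)=\sigma-1-\ln\sigma$, and the $\sigma_j$ are the eigenvalues of $V^{-1/2}\Sigma_0V^{-1/2}$. The loss is infinite if $V$ is not positive definite.

When $V$ is a correlation matrix, $D$ is twice the Kullback–Leibler divergence between the two copulas. Our lower bounds allow an arbitrary density $f$ on $\mathbb R^q$ as an estimate, with $D(\Sigma_0,f)=2\,\mathrm{KL}(\mathcal N(0,\Sigma_0)\,\|\,f)$.

The map $V\mapsto D(\Sigma_0,V)$ is not convex. However, its gradient satisfies
$$
\langle V^{-1}-V^{-1}\Sigma_0V^{-1},\,V-\Sigma_0\rangle=\sum_{j=1}^q(1-\sigma_j)^2 \tag{1}
$$
at every positive definite $V$. Such one-point inequalities are known to be enough for stochastic gradient methods (see Hardt et al. 2018). Evaluating each gradient on new observations lets us use (1) without any curvature of the empirical likelihood.

### 2.2 The estimator

Set
$$
L=\ln(nq),\quad \lambda=10\sqrt{L/n},\quad \mu=asL/n,\quad p=1+1/L,\quad T=\lfloor n/12\rfloor .
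$$
If $na<300sL$, put $\hat\Sigma=I$. Otherwise, proceed as follows.

*Pilot.* Compute Kendall's taus $\hat\tau_{kl}$ from the first $n_1=\lfloor n/2\rfloor$ observations. Let $P$ have unit diagonal and off-diagonal entries $\sin(\pi\hat\tau_{kl}/2)$, replaced by zero when their absolute value is at most $\lambda$. Define the compact convex set
$$
\Theta=\Big\{V=V':\ V_{kk}=1,\ \ \sum_l|V_{kl}-P_{kl}|\le2s\lambda\ \text{ for all }k,\ \ V\succeq aI\Big\}.
$$
If it is empty, put $\hat\Sigma=I$.

*Pseudo-observations.* For $i>n_1$, let
$$
\hat X_{ik}=\Phi^{-1}\Big(\frac{1+\#\{j\le n_1:X_{jk}\le X_{ik}\}}{n_1+2}\Big).
$$
From $3T$ disjoint pairs, form the differences $(\hat X_i-\hat X_{i+1})/\sqrt2$. Label them $y_t,\dot y_t,\ddot y_t$, for $t=1,\dots,T$.

*Recursion.* Let $\Omega(V)=4L\sum_k\|(V-P)_{k\cdot}\|_p^2$. For $t=1,\dots,T$, compute
$$
V_t=\arg\min_{V\in\Theta}\Big\{\mu\sum_{u<t}\langle G_u,V\rangle+\Omega(V)\Big\}, \tag{2}
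$$
$$
z_t=\arg\min_{z\in\mathbb R^q}\big\{|z-V_t^{-1}y_t|_{V_t}^2+\mu\|z\|_4^4\big\}, \tag{3}
$$
$$
G_t=V_t^{-1}-z_tz_t'-V_t^{-1}J_tV_t^{-1}, \tag{4}
$$
where $J_t$ is diagonal, with entries $300\mu\,|(V_t^{-1}\dot y_t)_k(V_t^{-1}\ddot y_t)_k|$. Finally, draw $\hat\Sigma$ uniformly from $V_1,\dots,V_T$.

The output is a correlation matrix, not necessarily sparse. It depends on the data only through their ranks, and it requires $2T$ convex programs.

With $z_t=V_t^{-1}y_t$ and $J_t=0$, (4) would be the gradient of the pseudo-likelihood criterion. The two modifications deal with small eigenvalues. The errors of extreme pseudo-observations are amplified by $V_t^{-1}$, and (3) limits their effect. The last term of (4) raises variances that are badly underestimated, which compensates for both the bias of (3) and the variance of the gradient.

### 2.3 Finite sample results

**Theorem 1** *For every $\Sigma_0\in\mathcal R(s,a)$ and all continuous margins,*
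$$
\mathbb E\,D(\Sigma_0,\hat\Sigma)\le C\,\frac{sq\,\ln^2(nq)}{na}.
$$

No lower bound on the nonzero correlations is required, and no relation between $n$ and $q$.

**Theorem 2** *Let $s\ge2$ and $a\le1/2$. For every estimator $\hat f$, there are $\Sigma_0\in\mathcal R(s,a)$ and continuous margins such that*
$$
\mathbb E\,D(\Sigma_0,\hat f)\ge c\,q\min\Big\{1,\frac1{na}\Big\}.
$$
*This remains true if the support is known, the nonzero correlations exceed $0.3$, and the margins are centered Gaussian with unknown variances.*

The proofs are in Appendices A.1 and A.2. Under the conditions of Theorem 2 and for $n\ge1/a$, the two theorems determine the minimax risk within a factor $Cs\ln^2(nq)$.

### 2.4 Discussion

If $V,\Sigma_0\succeq aI$, then $D(\Sigma_0,V)\le\|V-\Sigma_0\|_F^2/(2a^2)$. This inequality is where Frobenius bounds acquire the factor $a^{-2}$. For least squares, that factor is really incurred.

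Suppose the margins are known and transformed to $\mathcal N(0,1)$. Let $\hat\Sigma^{ls}$ be the least squares estimator that knows the support. It has unit diagonal, agrees with $n^{-1}\sum_iX_iX_i'$ on the off-diagonal support of $\Sigma_0$, and vanishes elsewhere.

**Proposition 1** *For $a\le1/2$, there is a block diagonal $\Sigma_0\in\mathcal R(2,a)$ such that every estimator $\hat V\succeq\hat\Sigma^{ls}$ with the same block structure satisfies*
$$
\mathbb E\,D(\Sigma_0,\hat V)\ge c\,q\min\{1,(na^2)^{-1}\}.
$$

This covers $\hat\Sigma^{ls}$ itself and its repairs by a ridge term or an eigenvalue floor.

*Proof* Put $\varrho=1-a$. Let $P_\vartheta$ be the law of
$$
\big(\xi_1,\ \xi_2,\ \varrho(\xi_1\cos\vartheta+\xi_2\sin\vartheta)+\sqrt{1-\varrho^2}\,\xi_3\big),\qquad \xi\sim\mathcal N(0,I_3). \tag{5}
$$
Its correlation matrix has eigenvalues $a$, $1$ and $2-a$. Take $\lfloor q/3\rfloor$ independent blocks with law $P_{\pi/4}$, completed by independent coordinates.

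The eigenvector for $a$ is $u=(1/2,1/2,-1/\sqrt2)'$. In the first block,
$$
u'\hat\Sigma^{ls}u=1-\frac1n\sum_i\frac{(X_{i1}+X_{i2})X_{i3}}{\sqrt2}.
$$
This variable has mean $a$, variance $(1+\varrho^2)/n$ and fourth central moment at most $C/n^2$. By the Paley–Zygmund inequality for the positive part of its deviation, it exceeds $a+c/\sqrt n$ with probability at least $c$.

Projection on $u$ cannot increase the divergence. On that event, the loss of the block is therefore at least $\psi\big(a/(a+c/\sqrt n)\big)\ge c\min\{1,(na^2)^{-1}\}$. Sum over the blocks. □

## 3 Known margins and linear covariance models

### 3.1 An inflated scoring algorithm

With known margins, the data can be transformed to $\mathcal N(0,\Sigma_0)$. We work in a more general setting.

**Assumption 1** The $X_i$ are i.i.d., and $\Sigma_0=\mathbb EX_1X_1'$ belongs to a known $d$-dimensional linear space $\mathcal L$ of symmetric matrices. Moreover, $aI\preceq\Sigma_0\preceq bI$ for known $0<a\le b$.

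**Assumption 2** For a known $K$ and every symmetric $A$, $\operatorname{Var}(X_1'AX_1)\le K\operatorname{tr}(A\Sigma_0A\Sigma_0)$.

Centered Gaussian vectors satisfy Assumption 2 with $K=2$. Assumption 1 covers every fixed pattern of zeros, as well as Toeplitz and variance component models. Set
$$
\kappa=b/a,\quad r=\lceil\log_2(n\kappa)\rceil,\quad m=\lfloor n/r\rfloor,\quad \ell=\ln(qrn\kappa).
$$
If $m<128\ell$, put $\tilde\Sigma=bI$. Otherwise, set $\gamma=8\ell/m\le1/16$, split the sample into $r$ batches of size $m$, and start from $V_0=bI$.

At step $t=0,\dots,r-1$, take a Frobenius-orthonormal basis $B_1,\dots,B_d$ of $V_t^{-1/2}\mathcal LV_t^{-1/2}$. With $x_i=V_t^{-1/2}X_i$ running over a new batch, compute
$$
M=\sum_{j=1}^dB_j^2,\qquad S_i=\sum_{j=1}^d(x_i'B_jx_i)B_j,
$$
$$
Q=\frac1m\sum_i\Big(S_i+\frac\gamma2S_i^2\Big)+2K\gamma M,\qquad V_{t+1}=\tfrac12V_t^{1/2}(I+Q)V_t^{1/2}. \tag{6}
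$$
Return $\tilde\Sigma=V_r$ if all iterates are positive definite, $V_r\succeq aI/2$ and $\det V_r\le(eb)^q$. Otherwise, return $\tilde\Sigma=bI$.

The procedure uses polynomially many standard matrix operations. Its output need not lie in $\mathcal L$ or have unit diagonal.

For $\gamma=0$, (6) is a damped version of Anderson's (1973) scoring step. Refining an upper bound on a covariance matrix in logarithmically many rounds is also familiar from private and robust estimation (Kamath et al. 2019; Cheng et al. 2019), where $n$ exceeds $q$. When $n<q$, some directions cannot be learned. The matrix $M$ identifies those in which the scoring step is unreliable. Since $\operatorname{tr}M=d$ whatever the conditioning, inflating them costs little.

### 3.2 Finite sample results

**Theorem 3** *Under Assumptions 1 and 2,*
$$
\mathbb E\,D(\Sigma_0,\tilde\Sigma)\le C\,\frac{Kd+q}{n}\,\ln^3(nq\kappa).
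$$

The proof is in Appendix A.3.

**Corollary 1** *Consider a Gaussian copula with known margins, $k_0$ nonzero correlations, and $\Sigma_0\succeq aI$ for a known $a$. Put $\bar L=\ln(nq/a)$. Suppose that the support is known, or that all nonzero correlations have absolute value at least $C_0\sqrt{\bar L/n}$, where $C_0$ is a large absolute constant. Then an estimator using polynomially many matrix operations has risk at most $C(k_0+q)\bar L^3/n$.*

*Proof* For a known support, apply Theorem 3 with $d=q+k_0$, $b=q$ and $K=2$.

In the other case, return $I$ if $n\le C_0^2\bar L$; its loss is at most $q\bar L$. For larger $n$, threshold the empirical second moments of half the sample at $(C_0/2)\sqrt{\bar L/n}$. By Bernstein's inequality, this recovers the support with probability at least $1-e^{-\bar L}$. Run the algorithm on the other half with the selected support. Its loss never exceeds $3q\kappa=3q^2/a$ (Appendix A.3), so a selection error contributes at most $3q/n$. □

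In high dimension, some logarithmic dependence on $a$ is unavoidable.

**Proposition 2** *Let $q\ge2n+3$ and $a\le10^{-6}$. There is a fixed graph with fewer than $q$ edges such that, with known margins, every estimator satisfies*
$$
\sup_{\Sigma_0}\mathbb E\,D(\Sigma_0,\hat f)\ge c\,\frac qn\ln\frac1a .
$$
*The supremum is over Gaussian copulas whose correlation matrix $\Sigma_0\succeq aI$ is supported on this graph.*

The proof is in Appendix A.4. The graph is a union of stars, so its degrees are not bounded.

### 3.3 Discussion

Theorem 2 uses a known support with fewer than $q$ edges. On that same family, Corollary 1 gives a risk of at most $Cq\bar L^3/n$. The gap between the two results is thus entirely due to the margins.

If computation is ignored, the signal condition in Corollary 1 can be dropped. Progressive mixtures over a finite net $\mathcal V$ have Kullback–Leibler risk at most $\ln|\mathcal V|/n$ plus the approximation error (Yang and Barron 1999). Rounding the entries of the matrices in $\mathcal R(s,a)$ to multiples of $a/(2nq)$ then gives a risk of at most $Csq\bar L/n$ with known margins. That estimator is a mixture with exponentially many components.

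We do not know whether a tractable estimator achieves a comparable bound when the support is unknown and its entries may be arbitrarily small. In that case, our guarantee is Theorem 1. We also leave open the exact powers of the logarithms, and the factor $s$ between Theorems 1 and 2.

## Appendix: Proofs

### A.1 Proof of Theorem 1

If $na<300sL$, then
$$
D(\Sigma_0,I)\le q\ln(1/a)\le q\{L+1/(na)\}\le CsqL^2/(na).
$$
Assume from now on that $na\ge300sL$, which means $300\mu\le a^2$. Since the estimator is rank-based, we may take standard normal margins.

*Step 1: the pilot.* Hoeffding's inequality for U-statistics gives
$$
\mathbb P(|\hat\tau_{kl}-\tau_{kl}|>x)\le2\exp(-\lfloor n_1/2\rfloor x^2/2),
$$
and $\Sigma_{0,kl}=\sin(\pi\tau_{kl}/2)$. Hence, on an event $\mathcal E$ of probability at least $1-1/n$, every $\sin(\pi\hat\tau_{kl}/2)$ is within $\lambda$ of $\Sigma_{0,kl}$. On $\mathcal E$, the pilot vanishes outside the support and has error at most $2\lambda$ on it. Thus $\Sigma_0\in\Theta$.

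The output is always a correlation matrix with eigenvalues at least $a$, so its loss is at most $2q/a$. The event $\mathcal E^c$ therefore contributes at most $2q/(na)$.

*Step 2: the pseudo-observations.* For $i>n_1$, let $\nu_k$ be the conditional expectation of $(\hat X_{ik}-X_{ik})^2$ given the first $n_1$ observations. We claim that
$$
(\mathbb E\nu_k^2)^{1/2}\le C\ln n/n. \tag{7}
$$
We have $\nu_k=\int_0^1\{\Phi^{-1}(p_u)-\Phi^{-1}(u)\}^2du$, where $p_u=(1+N_u)/(n_1+2)$ and $N_u\sim\mathrm{Bin}(n_1,u)$. The function $\Phi'\circ\Phi^{-1}$ is concave, so it is at least $cu(1-u)$. Consequently,
$$
|\Phi^{-1}(p_u)-\Phi^{-1}(u)|\le C\Big|\ln\frac{p_u}{u}\Big|+C\Big|\ln\frac{1-p_u}{1-u}\Big|.
$$
By symmetry, it is enough to treat the first term. Put $x=n_1u$.

Suppose $x\ge1$. Then $\|p_u/u-1\|_{L^4}\le Cx^{-1/2}$. On $\{N_u\ge x/2\}$, we have $|\ln(p_u/u)|\le C|p_u/u-1|$. The complement has probability at most $e^{-x/8}$, and there $|\ln(p_u/u)|\le\ln(3x)$. Therefore $\|\ln(p_u/u)\|_{L^4}^2\le C/x$.

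If $x<1$, then $1/3\le p_u/u\le(1+N_u)/x$, so $\|\ln(p_u/u)\|_{L^4}\le C+\ln(1/x)$. Minkowski's integral inequality now gives (7).

Condition on the first $n_1$ observations. Each difference $y$ can be written $y=x+\varepsilon$, where $x\sim\mathcal N(0,\Sigma_0)$ is the corresponding difference of true observations. The coordinate $\varepsilon_k$ is centered and has variance at most $\nu_k$. It is independent of $\varepsilon_l$ whenever $\Sigma_{0,kl}=0$. Hence
$$
\mathbb E\|\varepsilon\|_2^2\le\bar\nu:=\sum_k\nu_k,\qquad \|\mathbb E\varepsilon\varepsilon'\|_F^2\le(s+1)\sum_k\nu_k^2 . \tag{8}
$$

*Step 3: a pathwise inequality.* Equip the symmetric matrices with the norm $\|A\|_\circ=(\sum_k\|A_{k\cdot}\|_1^2)^{1/2}$, and let $\|\cdot\|_*$ be its dual. Then $\|A\|_*\le\|A\|_F$. For symmetric $A$, we have $|z'Az|\le\sum_kz_k^2\|A_{k\cdot}\|_1$, so
$$
\|zz'\|_*\le\|z\|_4^2 . \tag{9}
$$
The function $\|\cdot\|_p^2/2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and $\|\cdot\|_1\le e\|\cdot\|_p$ on $\mathbb R^q$. Thus $\Omega$ is $1$-strongly convex for $\|\cdot\|_\circ$. The regret bound for follow-the-regularized-leader (Shalev-Shwartz 2012, Chapter 2), applied to (2), gives on $\mathcal E$
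$$
\sum_{t=1}^T\big\{\langle G_t,V_t-\Sigma_0\rangle-\mu\|G_t\|_*^2\big\}\le\frac{\Omega(\Sigma_0)}\mu\le\frac{4Lq(2s\lambda)^2}{\mu}=\frac{1600\,sqL}{a}. \tag{10}
$$

*Step 4: the mean of one term.* Fix $t$ and drop this index. In this step, expectations are conditional on the first $n_1$ observations and on the previous steps. Define
$$
w_k=\mathbb E(V^{-1}x)_k^2=(V^{-1}\Sigma_0V^{-1})_{kk},\qquad v_k=\mathbb E(V^{-1}\varepsilon)_k^2,
$$
$$
W=\sum_kw_k^2,\qquad U=\frac q{a^2}+\sum_kv_k^2,\qquad A=\frac{\bar\nu}a+3\mu W .
$$
Comparing the minimizer in (3) with the Gaussian vector $V^{-1}x$ yields
$$
\mathbb E|z-V^{-1}y|_V^2+\mu\,\mathbb E\|z\|_4^4\le A,\qquad\text{hence}\qquad \mathbb E|z-V^{-1}x|_V^2\le4A. \tag{11}
$$

We use the following inequality, valid for $\alpha,\beta\ge0$:
$$
(1-\alpha^2)(1-\beta^2)\ge\tfrac12(1-\alpha)^2-3(\alpha-\beta)^2 . \tag{12}
$$
If $\alpha$ and $\beta$ lie on the same side of $1$, the left side is at least $(1-\alpha)(1-\beta)\ge\frac12(1-\alpha)^2-\frac12(\alpha-\beta)^2$. Otherwise, write the two numbers as $1-g$ and $1+h$, with $g\in[0,1]$ and $h\ge0$. The left side has absolute value $g(2-g)h(2+h)\le4gh+h^2\le2(\alpha-\beta)^2$. Since also $(1-\alpha)^2\le(\alpha-\beta)^2$, (12) follows.

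Let $(u_j,\sigma_j)$ be the orthonormal eigenpairs of $V^{-1/2}\Sigma_0V^{-1/2}$. Put
$$
\beta_j=\{\mathbb E(u_j'V^{1/2}z)^2\}^{1/2},\qquad \mathcal H(V)=\sum_j(1-\sqrt{\sigma_j})^2 .
$$
The triangle inequality in $L^2$ and (11) give $\sum_j(\beta_j-\sqrt{\sigma_j})^2\le4A$. By (12),
$$
\mathbb E\langle V^{-1}-zz',V-\Sigma_0\rangle=\sum_j(1-\sigma_j)(1-\beta_j^2)\ge\tfrac12\mathcal H(V)-12A. \tag{13}
$$

Next, let $m_k=\mathbb E|(V^{-1}y)_k|$. Since $\mathbb E|(V^{-1}x)_k|=\sqrt{2w_k/\pi}$, we have
$$
w_k/\pi-v_k\le m_k^2\le\mathbb E(V^{-1}y)_k^2\le2w_k+2v_k .
$$
The vectors $\dot y$ and $\ddot y$ are independent copies of $y$, so $\mathbb EJ_{kk}=300\mu m_k^2$. Therefore
$$
\begin{aligned}
\mathbb E\langle-V^{-1}JV^{-1},V-\Sigma_0\rangle&=300\mu\sum_km_k^2\{w_k-(V^{-1})_{kk}\}\\
&\ge300\mu\sum_k\Big\{\frac{w_k^2}\pi-v_kw_k-\frac{2w_k+2v_k}a\Big\}\\
&\ge75\mu W-C\mu U .
\end{aligned}\tag{14}
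$$
The last line uses $vw\le w^2/32+8v^2$, $2w/a\le w^2/32+32/a^2$, $2v/a\le v^2+1/a^2$ and $1/\pi-1/16>1/4$.

The same independence and $300\mu\le a^2$ give
$$
\mathbb E\|V^{-1}JV^{-1}\|_F^2\le\sum_k(2w_k+2v_k)^2\le8(W+U).
$$
Together with $\|V^{-1}\|_F^2\le U$, (9) and (11), this implies
$$
\mu\,\mathbb E\|G\|_*^2\le3A+24\mu W+27\mu U. \tag{15}
$$
Add (13) and (14), and subtract (15). The coefficient of $\mu W$ is $75-45-24>0$, so
$$
\mathbb E\big\{\langle G,V-\Sigma_0\rangle-\mu\|G\|_*^2\big\}\ge\tfrac12\mathcal H(V)-15\bar\nu/a-C\mu U. \tag{16}
$$

*Step 5: conclusion.* By (8), $\sum_kv_k^2\le a^{-4}(s+1)\sum_k\nu_k^2$. Thus (7) and $na\ge300sL$ give, unconditionally, $\mathbb EU\le Cq/a^2$ and $\mathbb E\bar\nu\le CqL/n$. The event $\mathcal E$ depends only on the first $n_1$ observations. Combining (10) and (16), we obtain
$$
\frac1T\sum_{t=1}^T\mathbb E[\mathcal H(V_t)\mathbf 1_{\mathcal E}]\le C\,\frac{sqL}{na}.
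$$
Finally, every $\sigma_j$ is at least $a/q\ge e^{-L}$. We have $\psi(\sigma)\le5(1-\sqrt\sigma)^2$ for $\sigma\ge1/4$, and $\psi(\sigma)\le4\ln(1/\sigma)(1-\sqrt\sigma)^2$ for $\sigma<1/4$. Hence $D(\Sigma_0,V_t)\le5L\,\mathcal H(V_t)$, which proves the theorem. □

### A.2 Proof of Theorem 2

Under Kullback–Leibler loss, the Bayes estimator is the posterior predictive density. For independent blocks with independent priors, this density is a product and the Bayes risks add. It is therefore enough to find a three-dimensional block with Bayes risk at least $c\min\{1,1/(na)\}$. We compare with unknown variances, as Hoff et al. (2014) do for information bounds.

Let $\delta=\frac1{10}\min\{n^{-1/2},a^{1/2}\}$. In (5), choose $\vartheta$ uniformly from $\{\pi/4-\delta,\pi/4+\delta\}$, and denote the two laws by $P_\pm$. They have the same support, and their nonzero correlations exceed $0.3$.

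Let the observed vector be (5) with its first two coordinates multiplied by $\cos\vartheta$ and $\sin\vartheta$. This changes only the margins. Call the resulting laws $Q_\pm$. The conditional law of the third coordinate given the first two is the same under $Q_+$ and $Q_-$, while the first two variances are exchanged. Therefore
$$
\mathrm{KL}(Q_+\|Q_-)=2\tan^2(2\delta)\le9\delta^2 .
$$
By Pinsker's inequality, $Q_+^{\otimes n}$ and $Q_-^{\otimes n}$ are at total variation distance at most $1/2$.

Conditioning on $(\xi_1,\xi_2)$ shows that the Hellinger affinity of $P_+$ and $P_-$ is
$$
\rho=\Big(1+\frac{\varrho^2\sin^2\delta}{1-\varrho^2}\Big)^{-1/2}.
$$
Since $a\le1-\varrho^2\le2a$, $\varrho\ge1/2$ and $\delta^2\le a$, we get $1-\rho\ge c\delta^2/a$.

The Kullback–Leibler divergence dominates the squared Hellinger distance. Hence $\mathrm{KL}(P_+\|f)+\mathrm{KL}(P_-\|f)\ge1-\rho$ for every density $f$. Integrating against the common part of $Q_+^{\otimes n}$ and $Q_-^{\otimes n}$ bounds the Bayes risk from below by $(1-\rho)/4\ge c\min\{1,1/(na)\}$. □

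### A.3 Proof of Theorem 3

Both $r$ and $\ell$ are at most $C\ln(nq\kappa)$. If $m<128\ell$, then $n\le C\ln^2(nq\kappa)$, and the result follows from $D(\Sigma_0,bI)\le q\ln\kappa$. Assume $m\ge128\ell$.

*Step 1: the iterates dominate $\Sigma_0/2$.* Condition on the batches before step $t$. Suppose that $V_t$ is positive definite and that
$$
\Gamma:=V_t^{-1/2}\Sigma_0V_t^{-1/2}\preceq2I .
$$
Since $\Gamma$ lies in the span of the $B_j$, we have $\mathbb ES_i=\Gamma$. By Assumption 2, the covariance matrix $\Xi$ of $(x_i'B_jx_i)_{j\le d}$ satisfies $\Xi\preceq4KI_d$. Diagonalizing $4KI_d-\Xi$ shows that $\sum_{j,k}(4KI_d-\Xi)_{jk}B_jB_k$ is a sum of squares of symmetric matrices. Thus
$$
\mathbb E(S_i-\Gamma)^2\preceq4KM,\qquad \mathbb ES_i^2\preceq4I+4KM. \tag{17}
$$

We use the logarithmic transform of Catoni (2012), in the matrix form of Minsker (2018). Put
$$
F_i=\ln\big(I-\gamma S_i+\gamma^2S_i^2/2\big),\qquad F_0=m\big(\gamma\Gamma-\gamma^2\,\mathbb ES_i^2/2\big).
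$$
For independent symmetric matrices, $\mathbb E\operatorname{tr}\exp(\sum_iF_i)\le\operatorname{tr}\exp(\sum_i\ln\mathbb Ee^{F_i})$ (Tropp 2012, Lemma 3.4). Since $\ln(I+A)\preceq A$, it follows that $\mathbb E\operatorname{tr}\exp(F_0+\sum_{i=1}^mF_i)\le q$. By Markov's inequality, $F_0+\sum_{i=1}^mF_i\preceq\ell I$ with probability at least $1-qe^{-\ell}$.

The identity $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4$ gives $F_i\succeq-\gamma S_i-\gamma^2S_i^2/2$. With (17), we conclude that
$$
Q\succeq\Gamma-\Big(\frac{\ell}{m\gamma}+2\gamma\Big)I\succeq\Gamma-\tfrac14I \tag{18}
$$
with conditional probability at least $1-1/(rn\kappa)$. When (18) holds, $V_{t+1}\succeq\frac38V_t+\frac12\Sigma_0$, so the hypothesis of this step holds again at $t+1$.

Let $\mathcal E_t$ be the event that (18) holds at all steps before $t$. We have shown that $\mathbb P(\mathcal E_r^c)\le1/(n\kappa)$.

Write $Q-\Gamma=Z+N$, where $Z=m^{-1}\sum_iS_i-\Gamma$ and $N\succeq0$. On $\mathcal E_t$, (17) and $\operatorname{tr}M=d$ give, conditionally on the earlier batches,
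$$
\mathbb EZ=0,\qquad \mathbb E\|Z\|_F^2\le4Kd/m,\qquad \mathbb E\operatorname{tr}N\le2\gamma q+4K\gamma d. \tag{19}
$$

*Step 2: a potential.* Let $\theta_t=2^{t-r}$ and
$$
Y_t=\theta_tV_t+(1-\theta_t)\Sigma_0,\qquad D_t=D(\Sigma_0,Y_t).
$$
The matrix $Y_t$ is the final iterate that would result if all remaining steps had $Q=\Gamma$. In particular, $Y_r=V_r$. Also, $\Sigma_0\preceq Y_0\preceq(1+1/n)\Sigma_0$, so $D_0\le q/n$.

On $\mathcal E_t$, put $R=\theta_t^{1/2}Y_t^{-1/2}V_t^{1/2}$ and $\Lambda=Y_t^{-1/2}\Sigma_0Y_t^{-1/2}$. Then $RR'\preceq I$ and $\Lambda\preceq2I$. By (6),
$$
Y_{t+1}=Y_t^{1/2}(I+H)Y_t^{1/2},\qquad H=H_1+H_2,\quad H_1=RZR',\quad H_2=RNR'.
$$
On $\mathcal E_{t+1}$, (18) gives $H\succeq-I/4$, and
$$
\begin{aligned}
D_{t+1}-D_t&=\ln\det(I+H)+\langle\Lambda,(I+H)^{-1}-I\rangle\\
&\le\langle I-\Lambda,H\rangle+2\operatorname{tr}\{H^2(I+H)^{-1}\}.
\end{aligned}
$$
Let $h(x)=\max_{|w|\le1}(2wx-w^2)$. For $x\ge-1/4$, we have $x^2/(1+x)\le\frac43h(x)$. Moreover,
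$$
\operatorname{tr}h(H)=\max_{-I\preceq B\preceq I}\big\{2\langle B,H\rangle-\|B\|_F^2\big\}\le\|H_1\|_F^2+2\operatorname{tr}H_2 .
$$
Therefore, on $\mathcal E_{t+1}$,
$$
D_{t+1}\le D_t+\langle I-\Lambda,H_1\rangle+3\|H_1\|_F^2+7\operatorname{tr}H_2 . \tag{20}
$$

Since $\psi(\sigma)\ge(1-\sigma)^2/4$ on $(0,2]$, we have $D_t\ge\|I-\Lambda\|_F^2/4$. The right side of (20) is thus nonnegative on the whole of $\mathcal E_t$. We may replace $\mathbf 1_{\mathcal E_{t+1}}$ by $\mathbf 1_{\mathcal E_t}$ on that side before taking expectations. The linear term then vanishes, and (19) yields
$$
\mathbb E[D_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le\mathbb E[D_t\mathbf 1_{\mathcal E_t}]+30\gamma(Kd+q).
$$
As $\gamma\le16r\ell/n$, summation gives
$$
\mathbb E[D(\Sigma_0,V_r)\mathbf 1_{\mathcal E_r}]\le\frac qn+480\,r^2\ell\,\frac{Kd+q}n. \tag{21}
$$

*Step 3: the output.* On $\mathcal E_r$, only the determinant test can reject $V_r$. If it does, then
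$$
D(\Sigma_0,bI)\le q\ln b-\ln\det\Sigma_0\le\ln\det V_r-q-\ln\det\Sigma_0\le D(\Sigma_0,V_r).
$$
So (21) also holds for $\tilde\Sigma$. In all cases, $\tilde\Sigma\succeq aI/2$ and $\det\tilde\Sigma\le(eb)^q$, whence $D(\Sigma_0,\tilde\Sigma)\le2q\kappa+q\ln\kappa\le3q\kappa$. The event $\mathcal E_r^c$ contributes at most $3q/n$. □

### A.4 Proof of Proposition 2

Take $\lfloor q/(2n+3)\rfloor$ independent blocks $(\xi,Y)$, completed by independent coordinates. In each block,
$$
\xi\sim\mathcal N(0,I_{2n+2}),\qquad Y=\varrho\,\beta'\xi+\sqrt{1-\varrho^2}\,\eta,
$$
where $\varrho=1-a$ and $\eta$ is an independent standard normal variable. The unit vectors $\beta$ have independent uniform priors. Each block is supported on a star, and its correlation matrix has smallest eigenvalue $a$.

As in Appendix A.2, the Bayes risks add. For a new observation $(\xi,Y)$, the Bayes Kullback–Leibler risk of one block is
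$$
\mathsf h(Y\mid\xi,\text{data})-\tfrac12\ln\{2\pi e(1-\varrho^2)\},
$$
where $\mathsf h$ denotes conditional differential entropy.

This entropy can only decrease if we condition further on all the noise variables, and on the projection of $\beta$ onto the span of the $n$ observed vectors $\xi_i$. Let $\beta^\perp$ and $\xi^\perp$ be the projections onto the orthogonal complement, which has dimension $k=n+2$. Conditionally, $Y$ is a constant plus $\varrho\|\beta^\perp\|_2\|\xi^\perp\|_2\,\zeta$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^k$.

The density of $\zeta$ is at most $\sqrt k$. Furthermore, $\|\beta^\perp\|_2^2\sim\mathrm{Beta}(k/2,n/2)$ and $\|\xi^\perp\|_2^2\sim\chi_k^2$, so
$$
\mathbb E\|\beta^\perp\|_2^{-2}=2,\qquad k\,\mathbb E\|\xi^\perp\|_2^{-2}\le3 .
$$
By Jensen's inequality, the entropy is at least $\frac12\ln(\varrho^2/6)$. The Bayes risk of one block is therefore at least
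$$
\frac12\ln\frac1{96\pi e\,a}\ge\frac14\ln\frac1a .
$$
Summing over the blocks proves the claim. □
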